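# On Diagonal Perturbations of an Arbitrary Matrix: Eigenvalue Separation and an Ascent Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Homotopy methods for eigenvalue problems rely on the fact that $M+D$ has distinct eigenvalues for almost every diagonal matrix $D$. When $M$ is Hermitian, Minami's estimate tells how far apart these eigenvalues are. For non-normal $M$, the available bounds perturb off-diagonal entries as well. We show that the diagonal suffices.

Let $M$ be any complex $n\times n$ matrix, and let the diagonal entries of $D$ be independent and uniform on $[-\delta,\delta]$. Then two eigenvalues of $M+D$ lie within $\epsilon$ of each other with probability at most $32n^2\log(n+1)\,\epsilon/\delta$. The bound does not depend on $M$, and it is optimal up to a factor of order $\log n$. Versions hold for complex, singular and discrete distributions. The proof rests on a deterministic inequality derived from Koebe's one-quarter theorem.

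We also extend Minami's estimates of all orders to arbitrary matrices, with a logarithmic factor that cannot in general be dropped. For rational data, a separating diagonal is found deterministically in polynomial time.

## 1. Introduction.

Given a matrix $A\in\mathbb C^{n\times n}$, $n\ge2$, with eigenvalues $\lambda_1,\dots,\lambda_n$ listed by algebraic multiplicity, define

$$(1)\quad \operatorname{gap}(\lambda_a):=\min_{b\ne a}|\lambda_a-\lambda_b|,\qquad \operatorname{gap}(A):=\min_a\operatorname{gap}(\lambda_a).$$

We study these quantities for

$$(2)\quad A=M+D,\qquad D=\operatorname{diag}\{d_1,\dots,d_n\},$$

where $M$ is arbitrary and $d_1,\dots,d_n$ are independent real or complex random variables.

In their treatment of the multivariate eigenvalue problem, Chu and Watterson [6, Lemma 3.3] use the fact that $\operatorname{gap}(M+D)>0$ for almost every real $D$ when $M$ is real and diagonalizable. A complex counterpart underlies the homotopy method of [5]. Such statements leave open whether the gap is of polynomial size or exponentially small in $n$. In the second case the eigenvalues would coincide for all practical purposes.

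The randomness enters only through the concentration function

$$(3)\quad Q(s):=\max_i\ \sup_{c\in\mathbb C}\ \mathbb P(|d_i-c|\le s).$$

We often assume that, for some $\delta>0$ and $0<\alpha\le2$,

$$(4)\quad Q(s)\le(s/\delta)^\alpha\quad\text{for all } s>0.$$

Bounded densities on the real line correspond to $\alpha=1$, and bounded densities in the plane to $\alpha=2$. The uniform distributions on $[-\delta,\delta]$ and on the disk of radius $\delta$ are the basic examples.

Our main result, Theorem 3.6, is that for every $M\in\mathbb C^{n\times n}$, condition (4) implies

$$(5)\quad \mathbb P\big(\operatorname{gap}(M+D)\le\epsilon\big)\le\begin{cases}32\,n^2\log(n+1)\,\epsilon/\delta,&\alpha=1,\\ 256\,n^3(\epsilon/\delta)^2,&\alpha=2.\end{cases}$$

Without (4), the probability is at most $4n^2Q(4n\epsilon)$. Neither the norm of $M$ nor its departure from normality appears. In particular, for uniform real noise the bound is within a factor $O(\log n)$ of the true probability for $M=0$. To our knowledge, no polynomial gap bound was previously known for diagonal perturbations of a general matrix.

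Behind (5) is a deterministic fact, Theorem 3.4: *if two eigenvalues of a matrix are within $\epsilon$ of each other, then a complex change of size at most $4n\epsilon$ in a single diagonal entry produces a multiple eigenvalue.*

A second group of results concerns clusters. Under (4) we bound the probability that a fixed disk contains $k$ eigenvalues, for every $k$. We also treat the block-scalar perturbations that are called multivariate shifts in [6].

Section 2 reviews earlier work and is not needed for the proofs. Section 3 establishes the gap estimates and examines their sharpness. Clusters are studied in section 4. In section 5 we show that the eigenvalue paths of the linear homotopy from a random complex diagonal matrix stay apart, and we replace the random choice of $D$ by a deterministic ascent method. Open questions are collected in section 6.

## 2. Probabilistic Background.

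Suppose first that $M$ is Hermitian and that the $d_i$ are real with densities at most $\rho$. An interval of length $\epsilon$ then contains at least $k$ eigenvalues of $M+D$ with probability at most

$$(6)\quad (Cn\rho\epsilon/k)^k,$$

where $C$ is an absolute constant. The case $k=1$ is due to Wegner [19] and the case $k=2$ to Minami [16]. See [7] for general $k$, and [13] for perturbations of higher rank. A gap bound follows by covering the spectrum with intervals. The proofs use interlacing or the positivity of the imaginary part of the resolvent, and neither is available for a general $M$.

For non-Hermitian matrices with independent entries, gap bounds can be found in [15]. An arbitrary matrix plus a dense random perturbation is treated by Banks, Garza-Vargas, Kulkarni and Srivastava [2, 3] and by Jain, Sah and Sawhney [14]. Erdős and Ji [8] prove a Wegner estimate in that setting. The closest result to ours is that of Shah, Srivastava and Zeng [17]. For $M$ of polynomially bounded norm, they obtain an inverse polynomial gap by perturbing $n^{1+c}$ randomly placed entries, for any fixed $c>0$. With $O(n\log^2n)$ such entries they obtain an inverse quasi-polynomial gap.

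These papers proceed through lower bounds on the small singular values of $zI-A$. That route is closed for diagonal perturbations. Let $J$ be the nilpotent Jordan block and let $|d_i|\le\delta$. The $(1,n)$ entry of $(zI-J-D)^{-1}$ is $\prod_i(z-d_i)^{-1}$, so

$$(7)\quad \sigma_{\min}(zI-J-D)\le(|z|+\delta)^n.$$

If the $d_i$ are distinct, every spectral projector of $J+D$ has norm at least $(2\delta)^{1-n}$. Thus a small diagonal perturbation cannot in general control the pseudospectrum or the eigenvectors. We shall work with the eigenvalues directly.

Since our bounds are uniform in $M$, they remain valid when $M$ is random and independent of $D$. They therefore apply to band matrices and sparse matrices whose diagonal satisfies (4) and is independent of the other entries. They also apply to the Hatano–Nelson model [11] in any dimension.

## 3. Univalent Functions and Eigenvalue Gaps.

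We need one result from function theory. For $v=1$ it is Koebe's one-quarter theorem. The general case, used only in Theorem 4.3, is found in Hayman [12, Chapter 5].

LEMMA 3.1. *Let $\psi$ be holomorphic in $|t|<s$. Suppose that $\psi$ takes no value more than $v$ times and omits the value $w$. Then $s|\psi'(0)|\le4v|\psi(0)-w|$.*

Write $\operatorname{disc}(A):=\prod_{a<b}(\lambda_a-\lambda_b)^2$. This is a polynomial of degree at most $2n-2$ in the coefficients of the characteristic polynomial. Each of those coefficients is affine in any single entry of $A$. Hence $\operatorname{disc}(A)$ has degree at most $2n-2$ in each entry. Moreover, $\operatorname{disc}(M+D)$ is not the zero polynomial in $d$, because its part of highest degree is $\prod_{i<j}(d_i-d_j)^2$.

Let $A$ have distinct eigenvalues, and put $E_i:=e_ie_i^T$. For an eigenvalue $\lambda$ of $A$, let $s_i(\lambda)\in(0,\infty]$ be the radius of the largest disk about $0$ on which there is a holomorphic function $\phi_i$ satisfying

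$$(8)\quad \phi_i(0)=\lambda,\qquad \phi_i(t)\text{ is an algebraically simple eigenvalue of }A+tE_i.$$

Adding $tI$ to $A$ moves $\lambda$ by $t$. Therefore

$$(9)\quad \sum_{i=1}^n\phi_i'(0)=1.$$

The next lemma says that an eigenvalue with a close neighbor cannot move fast for long. The device of applying Koebe's theorem to a branch of an inverse function is borrowed from Smale [18].

LEMMA 3.2. *With the convention $1/\infty=0$, we have $|\phi_i'(0)|\le4\operatorname{gap}(\lambda)/s_i(\lambda)$.*

*Proof.* We may assume that $\phi:=\phi_i$ is not constant. Write

$$(10)\quad \det(zI-A-tE_i)=p(z)-tq(z).$$

Suppose that $q(z_0)=0$ for some $z_0=\phi(t_0)$. Then $p(z_0)=0$ as well, so $z_0$ is an eigenvalue for every $t$. It is simple at $t_0$, so the implicit function theorem forces $\phi\equiv z_0$ near $t_0$. This is a contradiction.

Consequently $t=p(\phi(t))/q(\phi(t))$ throughout the disk, and $\phi$ is injective. Let $\mu\ne\lambda$ be another eigenvalue of $A$. Since $p(\mu)=0$, the equation $\phi(t)=\mu$ would give $t=0$, which is impossible. Thus $\phi$ omits $\mu$. Now apply Lemma 3.1 with $v=1$ on every disk of radius less than $s_i(\lambda)$. $\square$

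We next show that few eigenvalues can have a small radius. For $c\in\mathbb C$, let $m_i(c)$ be the number of eigenvalues of $A+cE_i$, counted with multiplicity, that are not simple.

LEMMA 3.3. *We have $\sum_cm_i(c)\le4n-4$. For every finite $s>0$,*

$$(11)\quad \#\{\lambda: s_i(\lambda)\le s\}\le\sum_{|c|\le s}m_i(c).$$

*Proof.* Consider the Sylvester matrix of the polynomial (10) and its derivative in $z$. Its determinant is $\pm\operatorname{disc}(A+tE_i)$, a nonzero polynomial in $t$ of degree at most $2n-2$. Its nullity at $t=c$ is the degree of the greatest common divisor of the two polynomials, which is at least $m_i(c)/2$. The determinant vanishes at $c$ to an order at least equal to this nullity. The first assertion follows.

Let $r:=s_i(\lambda)$ be finite. The function $\phi_i$ is bounded. Its cluster set at a point $c$ with $|c|=r$ is connected and lies in the finite spectrum of $A+cE_i$. Hence $\phi_i$ extends continuously to the closed disk. If all its boundary values were simple eigenvalues, the implicit function theorem and compactness would extend (8) to a larger disk. We can therefore assign to $\lambda$ a point $c$ with $|c|=r$ at which $\phi_i(c)$ is a multiple eigenvalue.

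Branches starting at different eigenvalues never meet while they remain simple. By continuity of the spectrum, exactly $m_i(c)$ eigenvalues approach the multiple ones as $t\to c$. So at most $m_i(c)$ eigenvalues $\lambda$ are assigned to $c$, which proves (11). $\square$

Combining the two lemmas with (9) gives the deterministic result.

THEOREM 3.4. *If $A\in\mathbb C^{n\times n}$ has distinct eigenvalues, then every eigenvalue $\lambda$ satisfies*

$$(12)\quad \frac1{\operatorname{gap}(\lambda)}\le4\sum_{i=1}^n\frac1{s_i(\lambda)}.$$

*For every $A\in\mathbb C^{n\times n}$ there are an index $i$ and a complex number $c$ with $|c|\le4n\operatorname{gap}(A)$ such that $A+cE_i$ has a multiple eigenvalue.*

*Proof.* Inequality (12) follows from (9) and Lemma 3.2. If $\operatorname{gap}(A)=0$, take $c=0$. Otherwise (12) yields $i$ and $\lambda$ with $s_i(\lambda)\le4n\operatorname{gap}(A)$, and (11) supplies $c$. $\square$

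The factor $4n$ has the right order. Let $S$ be the cyclic shift matrix, for which $\operatorname{gap}(S)\le2\pi/n$. The characteristic polynomial of $S+cE_i$ is $z^{n-1}(z-c)-1$. A multiple root must equal $(n-1)c/n$, and this forces $|c|\ge1$.

The passage to random perturbations uses an elementary observation.

LEMMA 3.5. *Let $F$ be a nonzero polynomial of degree at most $\kappa_i$ in its $i$th variable. The probability that $F(d+ce_i)=0$ for some $i$ and some $|c|\le s$ is at most $2Q(s)\sum_i\kappa_i$.*

*Proof.* Passing to the leading coefficient in one variable at a time shows that $\mathbb P(F(d)=0)\le Q(0)\sum_i\kappa_i$. Suppose that $F(d)\neq0$ and the event occurs with index $i$. Then $d_i$ is within $s$ of one of the at most $\kappa_i$ roots of a nonzero polynomial determined by the other variables. This has probability at most $\kappa_iQ(s)$. $\square$

Let $N(\epsilon)$ denote the number of eigenvalues $\lambda_a$ of $M+D$ with $\operatorname{gap}(\lambda_a)\le\epsilon$. We can now prove the main theorem.

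THEOREM 3.6. *Let $M\in\mathbb C^{n\times n}$ be arbitrary, let $d_1,\dots,d_n$ be independent, and let $\epsilon>0$. Then*

$$(13)\quad \mathbb P\big(\operatorname{gap}(M+D)\le\epsilon\big)\le4n^2Q(4n\epsilon).$$

*If (4) holds, then*

$$(14)\quad \mathbb P\big(\operatorname{gap}(M+D)\le\epsilon\big)\le\mathbb EN(\epsilon)\le4n^2h_\alpha(n)\Big(\frac{8\epsilon}\delta\Big)^\alpha,$$

*where*

$$h_\alpha(n):=\begin{cases}1/(1-\alpha),&0<\alpha<1,\\ \log(n+1),&\alpha=1,\\ n^{\alpha-1}/(\alpha-1),&1<\alpha\le2.\end{cases}$$

*Proof.* For (13), use Theorem 3.4 and apply Lemma 3.5 to $F(d)=\operatorname{disc}(M+D)$.

Now assume (4). Then $Q(0)=0$, so $A=M+D$ has distinct eigenvalues almost surely. Fix $i$ and condition on all $d_j$ with $j\ne i$. The values of $d_i$ at which multiple eigenvalues occur are then fixed, and so are their weights in Lemma 3.3. Taking expectations in (11) gives

$$(15)\quad \mathbb E\,\#\{\lambda:s_i(\lambda)\le s\}\le4nQ(s).$$

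If $\operatorname{gap}(\lambda)\le\epsilon$, then (12) implies

$$\sum_{i=1}^n\Big(\frac{8\epsilon}{s_i(\lambda)}-\frac1n\Big)\ge1.$$

This inequality survives when negative terms are replaced by $0$ and terms exceeding $1$ are replaced by $1$. A number $x$ truncated in this way equals $\int_0^1\mathbf 1[x\ge y]\,dy$. Summing over $\lambda$, we find

$$(16)\quad N(\epsilon)\le\sum_{i=1}^n\int_0^1\#\Big\{\lambda:s_i(\lambda)\le\frac{8\epsilon}{y+1/n}\Big\}\,dy.$$

By (15) and (4),

$$\mathbb EN(\epsilon)\le4n^2\Big(\frac{8\epsilon}\delta\Big)^\alpha\int_0^1\Big(y+\frac1n\Big)^{-\alpha}dy.$$

The integral is at most $h_\alpha(n)$. $\square$

The cases $\alpha=1$ and $\alpha=2$ give (5). Estimate (13) covers discrete noise. For instance, let each $d_i$ be uniform on $8n^2$ equally spaced points running from $-\delta$ to $\delta$. Then $\operatorname{gap}(M+D)>\delta/(32n^3)$ with probability at least $1/2$.

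We now examine the sharpness of (14). Take $M=0$ first. For the uniform distribution on $[-\delta,\delta]$,

$$\mathbb P(\operatorname{gap}(D)\le\epsilon)=1-\big(1-(n-1)\epsilon/(2\delta)\big)_+^n,$$

which is of order $\min\{1,n^2\epsilon/\delta\}$. So for $\alpha=1$ at most the logarithm can be saved. For $\alpha<1$, take a self-similar Cantor distribution of dimension $\alpha$. It gives mass of order $\epsilon^\alpha$ to each interval of radius $\epsilon\le 1$ centered in its support. Then $\mathbb EN(\epsilon)$ is of order $n^2\epsilon^\alpha$ when $n\epsilon^\alpha\le1$, in agreement with (14).

For $\alpha>1$, the extra factor $n^{\alpha-1}$ is needed because of the one-way model of Feinberg and Zee [9].

LEMMA 3.7. *Let $n\ge32$ and $M=10S$. If all $|d_i|\le1$, then $N(40\pi/n)=n$.*

*Proof.* For $|z|>1$ define $g(z):=z\prod_i(1-d_i/z)^{1/n}$, using principal values. The characteristic equation $\prod_i(z-d_i)=10^n$ becomes $g(z)^n=10^n$. For $|z|\ge2$ we have $|g(z)-z|\le|z|/(|z|-1)\le2$. Cauchy's estimate then gives $|g'(z)-1|\le1/2$ for $|z|\ge6$.

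Let $w^n=10^n$. The map $z\mapsto w+z-g(z)$ is a contraction of the disk $|z-w|\le2$ into itself. Its fixed point $z_w$ satisfies $g(z_w)=w$. This produces all $n$ eigenvalues. For adjacent roots $w$ and $w'$ we have $|w-w'|\le20\pi/n\le2$, so the segment from $z_w$ to $z_{w'}$ lies in $|z|\ge6$. Hence $|z_w-z_{w'}|\le2|w-w'|\le40\pi/n$. $\square$

The uniform distribution on the unit disk satisfies (4) with $\delta=1$ for every $\alpha\le2$. When $\alpha>1$ and $\epsilon=40\pi/n$, the right side of (14) is of order $n$. Thus, as a bound on $\mathbb EN(\epsilon)$ valid for all $\epsilon$, estimate (14) has the optimal dependence on $n$ for every $\alpha\ne1$.

## 4. Clusters and Multivariate Shifts.

Let $\nu(z,\epsilon)$ be the number of eigenvalues of $M+D$, counted with multiplicity, in the closed disk of radius $\epsilon$ about a fixed point $z$. To extend (6), we combine Jensen's formula with fractional moments of the kind introduced by Aizenman and Molchanov [1].

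THEOREM 4.1. *Let $M\in\mathbb C^{n\times n}$ be arbitrary, and let the independent variables $d_i$ satisfy (4). Suppose that $x:=(\epsilon/\delta)^\alpha<1/e$. Then for $z\in\mathbb C$ and $1\le k\le n$,*

$$(17)\quad \mathbb P\big(\nu(z,\epsilon)\ge k\big)\le\Big[e\Big(\frac{en}k\Big)^{\max\{1,\alpha\}}x\log\frac1x\Big]^k.$$

*Proof.* Put $K:=\log(1/x)>1$ and $\theta:=\alpha(1-1/K)$, so that $(\epsilon/\delta)^\theta=ex$. Integrating (4) gives, for every $c\in\mathbb C$,

$$(18)\quad \mathbb E|d_i-c|^{-\theta}\le\frac\alpha{\alpha-\theta}\,\delta^{-\theta}=K\delta^{-\theta}.$$

For $T\subset\{1,\dots,n\}$, let $p_T$ be the determinant of $zI-M-D$ with the rows and columns in $T$ deleted. The empty determinant is $1$. Each $p_T$ is nonzero almost surely. For $i\notin T$ we have $p_T/p_{T\cup\{i\}}=c-d_i$, where $c$ depends only on the variables outside $T\cup\{i\}$.

Write $p_T/p_\emptyset$ as a telescoping product by deleting one index at a time. Integrating the variables in the order of deletion and using (18), we obtain

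$$(19)\quad \mathbb E|p_T/p_\emptyset|^\theta\le(K\delta^{-\theta})^{|T|}.$$

For $R>0$ put $X:=\sum_TR^{|T|}|p_T/p_\emptyset|$. We have $\det((z+w)I-M-D)=\sum_Tw^{|T|}p_T$. If $R\ge\epsilon$, Jensen's formula on $|w|=R$ shows that $X\ge(R/\epsilon)^{\nu(z,\epsilon)}$. Hence

$$(20)\quad \mathbb P\big(\nu(z,\epsilon)\ge k\big)\le(\epsilon/R)^{k\theta}\,\mathbb EX^\theta.$$

Since $X\ge1$, inequality (20) also holds for $R<\epsilon$.

If $\theta\le1$, subadditivity and (19) give $\mathbb EX^\theta\le\exp(nK(R/\delta)^\theta)$, and we choose $R$ so that $nK(R/\delta)^\theta=k$. If $\theta>1$, Minkowski's inequality gives $\mathbb EX^\theta\le\exp(\theta nK^{1/\theta}R/\delta)$, and we choose $R$ so that $nK^{1/\theta}R/\delta=k$. In either case the right side of (20) is at most

$$\big[K(en/k)^{\max\{1,\theta\}}(\epsilon/\delta)^\theta\big]^k,$$

which implies (17). $\square$

For real noise, Theorem 3.6 cannot be recovered from (17) by a covering argument. A planar region requires on the order of $\epsilon^{-2}$ disks, while (17) with $k=2$ and $\alpha=1$ gains slightly less than $\epsilon^2$.

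When $\alpha=1$, estimate (17) is the Hermitian bound (6) with $\epsilon$ replaced by $\epsilon\log(\delta/\epsilon)$. A bound of the form (6) for all $k$ would imply $\mathbb E\nu(z,\epsilon)=O(n\epsilon/\delta)$ by summation. The next result shows that this fails without symmetry, so the logarithm cannot be omitted.

THEOREM 4.2. *Let the $d_i$ be independent and uniform on $[0,1]$. There are a matrix $M$ of norm $1/e$ and a radius $0<\epsilon\le n^{-1/2}$ such that*

$$\mathbb E\nu(0,\epsilon)\ge n\epsilon\Big(\frac{\log n}{12}-1\Big).$$

*Proof.* Take $M=\omega S/e$ with $\omega$ uniform on the unit circle and independent of $D$. Put $L(z):=\sum_i\log|z-d_i|$. The characteristic polynomial is $\prod_i(z-d_i)-\omega^ne^{-n}$. Averaging first over $\omega$, we get

$$u(z):=n+\mathbb E\log|\det(zI-M-D)|=\mathbb E\,(L(z)+n)_+\ \ge0.$$

The variable $L(0)$ has mean $-n$ and variance $n$, so $u(0)\le\sqrt n$. If $y:=-\operatorname{Re}z>0$, then $|z-d_i|\ge d_i+y$, and hence

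$$u(z)\ge n\int_0^1\log(1+y/\xi)\,d\xi\ge ny\log(1/y).$$

Let $r:=n^{-1/2}$. On one third of the circle $|z|=r$ we have $r/2\le y\le r$. The mean of $u$ over that circle is therefore at least $\sqrt n(\log n)/12$. By Jensen's formula,

$$\int_0^r\frac{\mathbb E\nu(0,\epsilon)}\epsilon\,d\epsilon\ge\sqrt n\Big(\frac{\log n}{12}-1\Big).$$

Some fixed $\omega$ and some $\epsilon\le r$ must satisfy the assertion. $\square$

We turn to the multivariate shifts of [6, section 5]. Given positive integers with $n_1+\dots+n_m=n$, let

$$(21)\quad \Gamma:=\operatorname{diag}\{\gamma_1I_{n_1},\dots,\gamma_mI_{n_m}\},\qquad n_*:=\max_in_i.$$

The example $M=0$ shows that clusters of $n_*$ eigenvalues of $M+\Gamma$ may be unavoidable. Larger clusters are broken up.

THEOREM 4.3. *Let $M\in\mathbb C^{n\times n}$ be arbitrary, and let $\gamma_1,\dots,\gamma_m$ be independent with concentration function $Q$. The probability that some disk of radius $\epsilon>0$ contains more than $n_*$ eigenvalues of $M+\Gamma$, counted with multiplicity, is at most $4n^2Q(20n^2\epsilon)$.*

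*Proof.* The polynomial $P(z,\gamma):=\det(zI-M-\Gamma)$ is monic in $z$ and has degree at most $n_i$ in $\gamma_i$. Let $F(\gamma)$ be the discriminant in $z$ of the product of its distinct monic irreducible factors. Then $F$ is nonzero and has degree at most $2nn_i$ in $\gamma_i$.

Suppose that a disk $B$ of radius $\epsilon$ contains more than $n_*$ eigenvalues. Suppose also that $F(\gamma+te_i)\ne0$ for all $i$ and all $|t|<s$. By Lemma 3.5, it suffices to prove that $s\le20n^2\epsilon$.

Fix an eigenvalue $\lambda_a\in B$ and an index $i$. On $|t|<s$ we can write

$$(22)\quad P(z,\gamma+te_i)=\prod_b(z-\phi_b(t))^{\mu_b},$$

where the $\phi_b$ are holomorphic, no two of them ever meet, and $\phi_a(0)=\lambda_a$.

For all but finitely many $w$, the expression $P(w,\gamma+te_i)$ is a nonzero polynomial in $t$ of degree at most $n_i$. Thus a nonconstant $\phi_b$ takes each such value at most $n_i$ times. By Rouché's theorem the same holds for the exceptional values.

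Similarly, $\prod_{b,c}(\phi_b-\phi_c-w)^{\mu_b\mu_c}$ is, up to sign, the resultant in $z$ of $P(z,\gamma+te_i)$ and $P(z-w,\gamma+te_i)$. It is a polynomial in $t$ of degree at most $2nn_i$, and it is nonzero at $t=0$ for all but finitely many $w$. Thus a nonconstant difference $\phi_a-\phi_b$ takes each value at most $2nn_i$ times.

Choose $w\in B$ outside the spectrum of $M+\Gamma$. The multiplicities of the branches starting in $B$ add up to more than $n_i$. By (22), one of these branches, say $\phi_b$, must omit $w$. If $b\ne a$, then $\phi_a-\phi_b$ omits $0$. Applying Lemma 3.1 to whichever of these two functions are nonconstant, we obtain

$$\Big|\frac{\partial\lambda_a}{\partial\gamma_i}\Big|\le|\phi_b'(0)|+|\phi_a'(0)-\phi_b'(0)|\le\frac{8(2n+1)n_i\epsilon}s.$$

Since $F(\gamma)\ne0$, the eigenvalue $\lambda_a$ is holomorphic near $\gamma$. Its partial derivatives add up to $1$, as in (9). Hence $s\le8(2n+1)n\epsilon\le20n^2\epsilon$. $\square$

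## 5. Homotopy Paths and an Ascent Method.

The homotopies of [5, 6] follow the matrices

$$(23)\quad H(t):=D+t(M-D),\qquad0\le t<1.$$

Because Theorem 3.4 is deterministic, it can be applied along the whole path at once.

THEOREM 5.1. *Let $M\in\mathbb C^{n\times n}$ be arbitrary, and let the $d_i$ be independent and uniform on the complex unit disk. There is an absolute constant $C$ such that, with probability at least $1-Cn^5\epsilon$,*

$$\operatorname{gap}(H(t))>(1-t)\epsilon\quad\text{for all }t\in[0,1).$$

*Proof.* We have $H(t)=(1-t)(D+\tau M)$ with $\tau=t/(1-t)$. Put $F(\tau,d):=\operatorname{disc}(D+\tau M)$. For each real $\tau$, its zero set in $d$ has real dimension at most $2n-2$. The union of these sets is semialgebraic of dimension at most $2n-1$, so it has measure zero.

Fix $i$ and condition on the variables other than $d_i$. Write $F(\tau,c)$ for the resulting polynomial, with $c$ in place of $d_i$. By Fubini's theorem we may assume that $F(\tau,\cdot)\not\equiv0$ for every real $\tau$. Removing all factors that involve only $\tau$ leaves a polynomial $G$ with

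$$Z_i:=\{c:F(\tau,c)=0\text{ for some real }\tau\}=\{c:G(\tau,c)=0\text{ for some real }\tau\}.$$

We claim that $Z_i$ lies in the zero set of a nonzero real polynomial in $\operatorname{Re}c$ and $\operatorname{Im}c$ of degree at most $4n^3$. If $G$ does not involve $\tau$, use $|G|^2$. Otherwise let $\bar G$ have the conjugate coefficients, and let $R(c,c')$ be the resultant in $\tau$ of $G(\tau,c)$ and $\bar G(\tau,c')$. A common factor of these two polynomials could involve only $\tau$, so $R\neq0$. The degree of $R$ is at most $2n(n-1)(2n-2)$, and $R(c,\bar c)$ vanishes on $Z_i$. Its real part or its imaginary part proves the claim.

We now use Wongkew's theorem [20]. The points of the unit disk within distance $\eta$ of the zero set of a nonzero real polynomial of degree $\ell$ have area $O(\ell\eta+\ell^2\eta^2)$. As probabilities do not exceed $1$, it follows that $\operatorname{dist}(d_i,Z_i)\le4n\epsilon$ has probability $O(n^4\epsilon)$. By Theorem 3.4, one of these $n$ events occurs whenever $\operatorname{gap}(D+\tau M)\le\epsilon$ for some real $\tau$. $\square$

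Theorem 3.4 also suggests a way to dispense with randomness. It is enough to stay away from the zeros of the discriminant along each coordinate line. A point where a polynomial has nearly maximal modulus is far from its zeros, a principle familiar from polynomial plank problems [10]. We therefore increase the discriminant one entry at a time.

Let $\mathcal P$ be a set of matrix positions containing the diagonal, let $\eta>0$, and put $\ell:=2n-2$. Define the grid

$$(24)\quad \mathcal G:=\{\eta(j/\ell^2-1):j=0,1,\dots,2\ell^2\}\subset[-\eta,\eta].$$

ALGORITHM 5.1. (*Discriminant Ascent*)

1. Among the matrices $E=j\eta n^{-3}\operatorname{diag}\{1,2,\dots,n\}$, $j=0,\dots,n^2$, choose one with $\operatorname{disc}(M+E)\ne0$.
2. Search for a position in $\mathcal P$ and a value in $\mathcal G$ such that assigning this value to that entry of $E$ more than doubles $|\operatorname{disc}(M+E)|$.
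3. If such a pair exists, make the assignment and return to step 2. Otherwise output $E$.

THEOREM 5.2. *Let $\delta>0$ and the real and imaginary parts of the entries of $M$ be rational. In each of the following cases, Algorithm 5.1 runs in time polynomial in the bit length of the input and returns a real matrix $E$ with $\|E\|_2\le\delta$.*

*(a) If $\mathcal P$ is the diagonal and $\eta=\delta$, then $E$ is diagonal and $\operatorname{gap}(M+E)\ge\delta/(80n^3)$.*

*(b) Suppose that $\|M\|_2\le1$ and $\delta\le1$. If $\mathcal P$ contains all positions and $\eta=\delta/n$, then $\operatorname{gap}(M+E)\ge\delta/(80n^4)$. Moreover, $M+E$ has an eigenvector matrix $V$ with $\|V\|_2\|V^{-1}\|_2\le60n^5/\delta$.*

*Proof.* The discriminant in step 1 is a polynomial in $j$ of degree exactly $n(n-1)$, so that step succeeds. All matrices encountered have entries of polynomial bit length, with a common denominator of polynomial bit length. Their discriminants can be computed exactly in polynomial time. The nonzero ones have moduli between $2^{-b}$ and $2^b$, where $b$ is polynomial in the input length. So there are at most $2b$ doublings. The entries of $E$ stay in $[-\eta,\eta]$, which gives the norm bound.

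Consider the output. Let $f$ be the discriminant as a function of one entry in $\mathcal P$, and let $t_0$ be the current value of that entry. Then $\deg f\le\ell$. Write $\|f\|$ for the maximum of $|f|$ on $[-\eta,\eta]$. Markov's inequality [4] states that $\|f'\|\le\ell^2\|f\|/\eta$.

Every point of the interval is within $\eta/(2\ell^2)$ of $\mathcal G$, so $\max_{\mathcal G}|f|\ge\|f\|/2$. The stopping rule then gives $|f(t_0)|\ge\|f\|/4$. Put $\sigma:=\eta/(20n^2)\le\eta/(5\ell^2)$. For complex $t$ with $|t-t_0|\le\sigma$, Taylor's formula and repeated use of Markov's inequality give

$$(25)\quad |f(t)-f(t_0)|\le(e^{1/5}-1)\|f\|<\|f\|/4.$$

Thus no change of size at most $\sigma$ in a single entry of $\mathcal P$ creates a multiple eigenvalue. By Theorem 3.4, $\operatorname{gap}(M+E)\ge\sigma/(4n)$. This proves both gap bounds.

In case (b), each eigenvalue is holomorphic in each entry on a disk of radius $\sigma$, and its modulus there is at most $3$. Its partial derivatives are therefore at most $3/\sigma$ in modulus. These derivatives are the entries of its spectral projector, whose norm is consequently at most $3n/\sigma=60n^4/\delta$. Choose $V$ with unit columns. The rows of $V^{-1}$ then have the same norms as the projectors. Hence $\|V\|_2\le\sqrt n$ and $\|V^{-1}\|_2\le60n^{9/2}/\delta$. $\square$

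The problem of finding such a regularizing perturbation deterministically was raised in [2]. Part (b) does so in polynomial time, although far more slowly than the randomized method of that paper.

## 6. Conclusion and Future Research.

The gap estimates use two features of a diagonal perturbation. Each parameter acts with rank one, which makes every moving eigenvalue a univalent function of it. The parameters together generate translations, which forces every eigenvalue to move. Symmetry and control of the resolvent are not required.

Several questions remain.

- We do not know whether the factor $\log(n+1)$ in (5) is necessary. Theorem 4.2 settles the corresponding question only for local counts.
- For complex noise, we have shown that the factor $n^3$ is optimal for $\mathbb EN(\epsilon)$. The best power of $n$ for the probability of a small gap may be lower.
- The exponents in Theorems 4.3, 5.1 and 5.2 have not been optimized. A version of Algorithm 5.1 that costs no more than a standard eigenvalue computation would be of particular interest.

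## REFERENCES

[1] M. Aizenman and S. Molchanov, Localization at large disorder and at extreme energies: An elementary derivation, *Comm. Math. Phys.*, 157(1993), 245-278.

[2] J. Banks, J. Garza-Vargas, A. Kulkarni and N. Srivastava, Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time, arXiv:1912.08805.

[3] J. Banks, J. Garza-Vargas, A. Kulkarni and N. Srivastava, Overlaps, eigenvalue gaps, and pseudospectrum under real Ginibre and absolutely continuous perturbations, arXiv:2005.08930.

[4] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, New York, 1995.

[5] M. T. Chu, A note on the homotopy method for linear algebraic eigenvalue problems, *Linear Algebra Appl.*, 105(1988), 225-236.

[6] M. T. Chu and J. L. Watterson, On a multivariate eigenvalue problem, Part I: Algebraic theory and a power method, *SIAM J. Sci. Comput.*, 14(1993), 1089-1106.

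[7] J.-M. Combes, F. Germinet and A. Klein, Generalized eigenvalue-counting estimates for the Anderson model, *J. Stat. Phys.*, 135(2009), 201-216.

[8] L. Erdős and H. C. Ji, Wegner estimate and upper bound on the eigenvalue condition number of non-Hermitian random matrices, arXiv:2301.04981.

[9] J. Feinberg and A. Zee, Non-Hermitian localization and delocalization, *Phys. Rev. E*, 59(1999), 6433-6443.

[10] A. Glazyrin, R. Karasev and A. Polyanskii, Covering by planks and avoiding zeros of polynomial mappings, *Int. Math. Res. Not.*, 2023.

[11] N. Hatano and D. R. Nelson, Localization transitions in non-Hermitian quantum mechanics, *Phys. Rev. Lett.*, 77(1996), 570-573.

[12] W. K. Hayman, *Multivalent Functions*, 2nd ed., Cambridge University Press, 1994.

[13] P. D. Hislop and M. Krishna, Eigenvalue statistics for random Schrödinger operators with non rank one perturbations, *Comm. Math. Phys.*, 340(2015), 125-143.

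[14] V. Jain, A. Sah and M. Sawhney, On the real Davies' conjecture, arXiv:2005.08908.

[15] K. Luh and S. O'Rourke, Eigenvectors and controllability of non-Hermitian random matrices and directed graphs, arXiv:2004.10543.

[16] N. Minami, Local fluctuation of the spectrum of a multidimensional Anderson tight binding model, *Comm. Math. Phys.*, 177(1996), 709-725.

[17] R. Shah, N. Srivastava and E. Zeng, Sparse pseudospectral shattering, arXiv:2411.19926.

[18] S. Smale, The fundamental theorem of algebra and complexity theory, *Bull. Amer. Math. Soc.*, 4(1981), 1-36.

[19] F. Wegner, Bounds on the density of states in disordered systems, *Z. Phys. B*, 44(1981), 9-15.

[20] R. Wongkew, Volumes of tubular neighbourhoods of real algebraic varieties, *Pacific J. Math.*, 159(1993), 177-184.
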